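# Robust Subspace Tracking Below the Noise Floor via Debiased PCA with Missing Entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust subspace tracking (ST) asks for online estimates of a changing $r$-dimensional subspace of $\mathbb R^n$ from data corrupted by sparse outliers and by noise. The NORST guarantee of Narayanamurthy and Vaswani needs a small noise-to-signal ratio $g$, and it stops at accuracy of order $\sqrt g$. We show that the true floor is set only by the correlation between different entries of the noise. When the entries are uncorrelated, with unknown and unequal variances, our tracker reaches every accuracy $\varepsilon$ at every noise level. It has the running time of NORST and, up to numerical constants, weaker assumptions.

For sub-Gaussian noise and bounded condition number and incoherence, noise adds $O(g(1+g)n/\varepsilon^2)$ frames to the tracking delay. For $g\le1$ and a polynomially long stream, a change of size $\Delta$ is detected within $O(r\log n+g\sqrt{n(r+\log n)}/\Delta^2)$ frames. We prove that both quantities, and the floor, are optimal up to constants even when there are no outliers. The main tool is a guarantee for a debiased power step on data with a deterministic pattern of missing entries.

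## I. Introduction

Principal Components Analysis (PCA) estimates the low-dimensional subspace near which a dataset lies. Robust PCA does so when a sparse set of entries is grossly corrupted [2], [3]. The standard example is video, where the background is low rank and foreground objects are outliers.

*Robust ST* is the online version, in which the subspace changes with time. The reference guarantee is the main theorem of Narayanamurthy and Vaswani [1, Sec. III-D] for their algorithm NORST. Let $g$ be the noise power divided by the smallest signal eigenvalue. That theorem assumes $g<10^{-4}$ and noise of effective dimension $O(r)$, and it gives subspace error $\varepsilon\gtrsim\sqrt g$. Its authors remark that longer mini-batches allow higher-dimensional noise and $\varepsilon\gtrsim g$. They also argue that the floor cannot be removed, because each frame is an under-determined system.

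That argument applies to individual frames. The subspace is shared by many frames, and it can often be estimated far more accurately.

*Contributions.* (1) We give a tracker that reaches any $\varepsilon\gtrsim g_0$, where $g_0\le g$ measures only the off-diagonal part of the noise covariance (Theorem 3.4). For independent sensor noise, $g_0=0$. The noise level and dimension are unrestricted. (2) We prove matching lower bounds for the floor, for the noise term in the tracking delay, and for the detection delay (Theorem 5.1). (3) We prove a result for PCA with missing entries and unknown noise variances (Theorem 2.4), which drives both the update step and the detection step.

*Organization.* Sec. II gives the PCA result, and Sec. III the tracker and its guarantee. Sec. IV discusses related work. Sec. V states the lower bounds, Sec. VI proves the tracking guarantee, and Sec. VII concludes. The other proofs are in the appendices.

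### A. Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $'$ for transpose, and $\operatorname{avg}$ for the average over a batch of frames. $I_T$ consists of the columns of the identity indexed by $T$. A *basis matrix* has orthonormal columns. For $n\times r$ basis matrices,
$$\mathrm{SE}(Q,P)=\|(I-QQ')P\|=\|QQ'-PP'\|.$$

The stream has $d$ frames, and $L=\log(nd)$. For $\mu\ge1$ let $\kappa=\sqrt{\mu r/n}$, which will be at most one. A basis matrix is *incoherent* if all its rows have norm at most $\kappa$. To measure row-wise errors, define
$$\|X\|_\star=\max\Big(\max_i\|I_i'X\|,\ \kappa\|X\|\Big),\qquad \eta(Q,P)=\|(I-PP')Q\|_\star .$$

Fix any $b_0<1$ and $\phi_0<\infty$. The letter $C$ denotes constants that depend only on these two numbers. The constant $C_0$ also depends only on them. It is chosen last and sufficiently large, and no $C$ depends on it. Order notation may hide $C_0$.

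### B. Significance of the PCA result and its use for Robust ST

Once outliers are located, they become missing entries. Filling them in by least squares and applying PCA, as NORST does, has two drawbacks. A row that is usually occluded mostly reproduces the old estimate. Unequal noise variances also bias the eigenvectors.

We reweight the least-squares residuals row by row, and subtract the noise bias using variances estimated from those residuals. What remains is a small multiple of the previous error, a term that vanishes as the batch grows, and a term of order $g_0$. The same decomposition holds in $\|\cdot\|_\star$. This lets the tracker keep locating outliers that are much smaller than the norm of the noise vector.

## II. PCA with Missing Entries and Unknown Noise Variances

### A. Problem setting

Let $z_t=\ell_t+\nu_t$ with $\ell_t=Pa_t$. We see $z_t$ outside a known deterministic set $T_t$. Given a basis matrix $Q$, we want a better estimate of $\operatorname{span}(P)$.

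**Assumption 2.1 (Coefficients).** The pairs $(a_t,\nu_t)$ are independent over $t$. We have $\mathbb E a_ta_t'=\Lambda$ with $0\prec\lambda^-I\preceq\Lambda\preceq\lambda^+I$, and $\|a_t\|^2\le\mu r\lambda^+$. Let $f=\lambda^+/\lambda^-$.

**Assumption 2.2 (Noise).** We have $\mathbb Ea_t\nu_t'=0$ and $\mathbb E\nu_t\nu_t'=\Sigma$, where $\Sigma$ is unknown and
$$\|\Sigma\|\le\sigma^2,\qquad\|\Sigma-\operatorname{diag}\Sigma\|\le g_0\lambda^-.$$
One of the following holds.

- **(B)** $\|\nu_t\|^2\le r_v\sigma^2$. This is the noise model of [1], with no restriction on $r_v$.
- **(S)** $\nu_t$ is independent of $a_t$, and $\mathbb E\exp(u'\nu_t)\le\exp(\sigma^2\|u\|^2/2)$ for all $u$.

Put $g=\sigma^2/\lambda^-$ and $h=g(f+g)$. One may always take $g_0=g$, since $\Sigma$ and $\operatorname{diag}\Sigma$ both lie between $0$ and $\sigma^2I$. We treat the two cases together using the following quantities.

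| Case | $N$ | $N_1$ | $R_\nu$ | $\nu_*$ |
|---|---|---|---|---|
| (B) | $(\mu r+r_v)L$ | $(\mu r+r_v)L$ | $\sigma\sqrt{r_v}$ | $\sigma\sqrt{\mu r+r_v}$ |
| (S) | $n+L$ | $\mu r+L$ | $\sigma\sqrt{n+L}$ | $\sigma\sqrt{\mu r+L}$ |

In both cases $\kappa^2N\le N_1\le N$ and $\kappa R_\nu\le\nu_*$. Also set
$$R=\sqrt{\mu r\lambda^+}+R_\nu,\qquad \xi(m)=\sqrt{hN/m},\qquad \xi_1(m)=\sqrt{hN_1/m},\qquad \alpha=\lceil C_0^2f^2\mu rL\rceil .$$

**Assumption 2.3 (Incoherence and supports).**

1. $P$ is incoherent, and $|T_t|\le s$ for an integer $s\ge1$ with $s/n\le1/(C_0^2\mu r)$.
2. Each row index lies in at most $b\alpha$ of any $\alpha$ consecutive sets $T_t$, where $b\le\min(b_0,\phi_0/f^2)$.
3. $n\ge C_0^2f^2\mu r$. Remark 2.6 shows how to do without this item.

### B. Debiased power step and its guarantee

Let $O_t$ be the diagonal projector onto the coordinates outside $T_t$, and let $\bar O_t=I-O_t$. Define
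$$G_t=Q'O_tQ,\qquad W_t=G_t^{-1}Q'O_t,\qquad \Pi_t=O_t(I-QW_t).$$
Thus $W_tz_t$ is the least-squares coefficient vector and $\Pi_tz_t$ is the residual. For a batch of consecutive frames, let $\Gamma=(\operatorname{avg}O_t)^{-1}$ and $A_t=QW_t+\Gamma\Pi_t$. Define a diagonal matrix $\hat D$ and, for any diagonal $D$, an $n\times r$ matrix $S(D)$ by
$$\hat D_{ii}=\frac{\operatorname{avg}\,(\Pi_tz_t)_i(z_t)_i}{\operatorname{avg}\,(\Pi_t)_{ii}},\qquad S(D)=\operatorname{avg}A_t(z_tz_t'-D)W_t'. \tag{1}$$
Both depend only on the observed entries.

Let $\vartheta(Q)=\max_{|T|\le2s}\|I_T'Q\|$. Splitting $Q=PP'Q+(I-PP')Q$ gives
$$\vartheta(Q)\le\sqrt2/C_0+\mathrm{SE}(Q,P). \tag{2}$$

**Theorem 2.4.** Let Assumptions 2.1–2.3 hold. Fix $Q$ with $\vartheta=\vartheta(Q)\le1/4$, and write $\delta=\mathrm{SE}(Q,P)$ and $\eta=\eta(Q,P)$. Let the batch length $m\ge hN_1$ be a positive multiple of $\alpha$, and let $\hat\Lambda=\operatorname{avg}a_ta_t'$. Each item below holds with probability at least $1-(nd)^{-15}$.

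1. $\|\hat D-\Sigma\|\le C\lambda^-(\eta/C_0+\xi_1(m)+g_0)$.
2. $\|\hat\Lambda-\Lambda\|\le C\lambda^-/C_0$, and for every diagonal $D$,
$$S(D)=P\hat\Lambda P'Q+U+Z+V(D).$$
Here $\|V(D)\|\le C\|D-\Sigma\|$ and
$$\|U\|\le C\lambda^-(\vartheta+C_0^{-1})\delta,\qquad \|Z\|\le C\lambda^-\xi(m),$$
$$\|U\|_\star\le C\lambda^-(\vartheta+C_0^{-1})\eta,\qquad \|Z\|_\star\le C\lambda^-\xi_1(m).$$
3. For any one fixed $n\times r$ matrix $X$, the same $Z$ satisfies $\|X'Z\|\le C\lambda^-\xi_1(m)\|X\|$.

**Corollary 2.5 (One power step).** Suppose also that $\delta\le0.85$, $\vartheta\le C_0^{-1/2}$, $g_0\le1/C_0$ and $m\ge C_0^2hN$. Compute $\hat D$ from $m$ frames and $S(\hat D)$ from the next $m$. Let $Q_+$ be a basis matrix for the range of $S(\hat D)$. With probability at least $1-2(nd)^{-15}$, item 1 above holds and
$$\mathrm{SE}(Q_+,P)\le\frac{\|(I-Q_+Q_+')P\Lambda\|}{\lambda^-}\le C\big[(\vartheta+C_0^{-1})\delta+\xi(m)+g_0\big],$$
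$$\eta(Q_+,P)\le C\big[(\vartheta+C_0^{-1})\eta+\xi_1(m)+g_0\big].$$

Both results are proved in Appendix A.

**Remark 2.6.** Item 3 of Assumption 2.3 is used only to bound $\|\hat D-\Sigma\|$. Without it, all our upper bounds hold on taking $\hat D=0$ and $g_0=g$.

## III. Debiased Robust Subspace Tracking

### A. Problem setting

For $t=1,\dots,d$ we observe
$$y_t=\ell_t+x_t+\nu_t,\qquad \ell_t=P_ja_t\quad\text{for }t\in[t_j,t_{j+1}).$$
The change times $1=t_0<t_1<\dots<t_{J+1}=d+1$ are unknown. The outlier vector $x_t$ has unknown support $T_t$, and its nonzero entries have magnitude at least $x_{\min}$.

As in [1], the supports are independent of the signal and noise, so we treat them as deterministic. The outlier values may depend on everything. We are given an initial estimate $\hat P_0$, also treated as deterministic. Let $\Delta_0=\mathrm{SE}(\hat P_0,P_0)$ and $\Delta_j=\mathrm{SE}(P_{j-1},P_j)$ for $j\ge1$. Let $\varepsilon>0$ be the target accuracy.

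### B. Assumptions

**Assumption 3.1.** Assumptions 2.1–2.3 hold along the stream, with every $P_j$ incoherent. The matrix $\Lambda=\Lambda_j$ may depend on the segment.

**Assumption 3.2 (Changes and outlier magnitudes).** We have $\Delta_0\le1/C_0$, and $C_0\varepsilon\le\Delta_j\le0.8$ for $j\ge1$. Moreover,
$$x_{\min}\ge C_0(\nu_*+R\bar\eta),\qquad \bar\eta=\max\Big\{\kappa\varepsilon,\ g_0,\ \eta(\hat P_0,P_0),\ \max_{j\ge1}\eta(P_{j-1},P_j)\Big\}.$$

Note that $\eta(P_{j-1},P_j)\le\min(\Delta_j,2\kappa)$. So this is a row-wise form of the slow-change assumption of [1].

### C. The algorithm

We keep the alternation between update and detect phases used by NORST, and replace the steps inside the phases. Like NORST, the algorithm is given the scalar model parameters. It is not given $\Sigma$ or $\Lambda_j$.

**Definition 3.3.** Let $\bar\Delta\in[2\varepsilon,1]$ be a known bound on all $\varepsilon+\Delta_j$; the value $1$ always works. Let $\lceil x\rceil_\alpha$ be the least positive multiple of $\alpha$ that is at least $x$. Set
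$$K=\lceil\log_2(\bar\Delta/\varepsilon)\rceil,\qquad\varepsilon_k=2^{K-k}\varepsilon,\qquad m_k=\lceil C_0^2hN/\varepsilon_k^2\rceil_\alpha,\qquad\beta=h\sqrt{NN_1}.$$
The window lengths are $w_i=2^i\lceil\beta\rceil_\alpha$ for $0\le i\le i_{\max}$, where $i_{\max}$ is the first index with $w_i\ge\beta/\varepsilon^2$. Finally, let $\tau_0=0$ and, for $j\ge1$,
$$\tau_j=4\alpha+\frac{8C_0^2\beta}{\Delta_j^2},\qquad \tau_{\rm upd}=2\sum_{k=1}^Km_k\le2K\alpha+\frac{3C_0^2hN}{\varepsilon^2}.$$

Let $\mathcal H_s$ keep the $s$ largest-magnitude entries of a vector and set the others to zero.

**Algorithm 1.** Set $Q=\hat P_0$ and start an update phase at $\hat t_0=1$.

- *Every frame.* Put $x^0=\mathcal H_s(y_t)$. For $i=0,\dots,\lceil\log_2(1/\varepsilon)\rceil$, compute
$$v^i=y_t-QQ'(y_t-x^i),\qquad x^{i+1}=\mathcal H_s(v^i).$$
Let $\hat T_t$ be the set where the last $v^i$ exceeds $x_{\min}/2$ in magnitude. Treat these entries of $y_t$ as missing, and output $\hat\ell_t=QW_ty_t$.
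- *Update phase.* For rounds $k=1,\dots,K$: compute $\hat D$ from $m_k$ frames, compute $S(\hat D)$ from the next $m_k$ frames, and replace $Q$ by a basis matrix for its range. Then start a detect phase.
- *Detect phase.* Freeze $Q$ and $\hat D$. For each length $w=w_i$, cut the incoming frames into consecutive disjoint pairs of $w$-frame windows. At the end of a pair, let $Y_1,Y_2$ be the two values of $(I-QQ')S(\hat D)/\lambda^-$. Raise an alarm if
$$\|Y_1'Y_2\|>C_0\big(\varepsilon+\sqrt{\beta/w}\big)^2. \tag{3}$$
After the $j$-th alarm, start an update phase at the next frame, denoted $\hat t_j$.

### D. Guarantees

**Theorem 3.4.** Let $C_0g_0\le\varepsilon\le1/C_0$. Suppose that Assumptions 3.1 and 3.2 hold and that $t_{j+1}-t_j\ge\tau_j+\tau_{\rm upd}$ for all $j$. Let $Q_t$ be the estimate that Algorithm 1 uses at time $t$. With probability at least $1-(nd)^{-10}$, all of the following hold.

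1. $\hat T_t=T_t$ for every $t$.
2. There are exactly $J$ alarms, and $t_j<\hat t_j\le t_j+\tau_j$ for $j\ge1$.
3. In segment $j$, $\mathrm{SE}(Q_t,P_j)\le\varepsilon+\Delta_j$ until the first update round ends. After round $k$,
$$\mathrm{SE}(Q_t,P_j)\le0.1^k(\varepsilon+\Delta_j)+C\sqrt{hN/m_k}+Cg_0\le\varepsilon_k. \tag{4}$$
In particular, $\mathrm{SE}(Q_t,P_j)\le\varepsilon$ for $t\in[\hat t_j+\tau_{\rm upd},t_{j+1})$.
4. In segment $j$, $\|\hat\ell_t-\ell_t\|\le1.1\,\mathrm{SE}(Q_t,P_j)\|\ell_t\|+1.1\|\nu_t\|$. In case (S), the last term can be replaced by $C\sigma\sqrt{r+L}$.

The running time is $O(ndr\log(1/\varepsilon))$. The memory is $O(nr(1+i_{\max}))$, which is $O(nr\log(1/\varepsilon))$.

The proof is in Sec. VI. Substituting case (S) with $g_0=0$ gives the following.

**Corollary 3.5 (No noise floor).** In Theorem 3.4, let $\mu,f=O(1)$ and $L\le n$, and let the noise be of type (S) with uncorrelated entries. Then every $g$ and every $\varepsilon\in(0,1/C_0]$ are allowed. The detection and tracking delays are, respectively,
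$$O\Big(rL+\frac{g(1+g)\sqrt{n(r+L)}}{\Delta_j^2}\Big)\qquad\text{and}\qquad O\Big(rL\log\frac{\bar\Delta}\varepsilon+\frac{g(1+g)\,n}{\varepsilon^2}\Big).$$

### E. Comparison with the NORST guarantee

Up to numerical constants, the setting of [1] is a special case of ours. Take case (B) with $r_v=O(r)$ and $g_0=g\lesssim\varepsilon^2$, and use Remark 2.6. Since $\eta\le\mathrm{SE}$ and $\sigma\sqrt r\lesssim\varepsilon\sqrt{r\lambda^+}$, the conditions on $x_{\min}$ in [1] imply ours. Independence of the pairs $(a_t,\nu_t)$ is also used there, through matrix Bernstein. The probability bound in [1] is nontrivial only when $L=O(\log n)$.

In that setting every $m_k$ and $w_i$ is $O(\alpha)$. We recover detection delay $O(\alpha)$ and tracking delay $O(K\alpha)$, with memory $O(nr)$ in place of $O(n\alpha)$.

The gains are largest for dense noise. The table is for independent bounded noise entries of size about $\sigma$, with $\mu,f=O(1)$, $L=O(\log n)$ and incoherent $\hat P_0$. For NORST we use $\alpha\asymp r_v\log n$ with $r_v\asymp n$, as suggested in [1].

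| | NORST [1] | Theorem 3.4 |
|---|---|---|
| Noise level | $g<10^{-4}$ | any $g$ |
| Accuracy | $\varepsilon\gtrsim\sqrt g$ ($g$ with longer batches) | any $\varepsilon>0$ |
| Outlier fraction per row | a small constant | any constant below 1 |
| $x_{\min}$ required by the noise | $\sigma\sqrt n$ | $\sigma\sqrt{r+\log n}$ |
| Detection delay, $\Delta\asymp\sqrt g$ | $n\log n$ | $r\log n+\sqrt{n(r+\log n)}$ |
| Tracking delay, $\varepsilon\asymp\sqrt g$ | $Kn\log n$ | $Kr\log n+n$ |

## IV. Related Work

We begin with PCA. Minimax rates for complete data with isotropic noise are known; see, e.g., [4]. HeteroPCA [5], [6] removes the bias from unequal variances by re-estimating the diagonal of the covariance. It is a batch method, analyzed under random sampling. The primePCA method [7] uses least-squares imputation for heterogeneous missingness, and its convergence theorem is for noiseless data. Theorem 2.4 handles deterministic patterns and unknown variances together, in one pass.

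For static robust PCA in noise, Chen, Fan, Ma and Yan [8] obtain near-optimal errors when outlier locations and signs are random. d'Orsi et al. [9] obtain consistency under oblivious symmetric corruptions. Our outliers have deterministic locations and adversarial values, at the price of a lower bound on their magnitudes.

In robust ST, [1] builds on [10], [11]. The later work [12] removes the piecewise constant model and treats federated data, but its error bounds retain a noise-level term. Xie, Xie and Moustakides [13] study sequential subspace change detection without outliers and prove asymptotic optimality as the run length grows. We know of no earlier guarantee for ST with sparse outliers that is consistent at a fixed noise level.

Several of our ingredients are borrowed.

- The two-phase structure and the reduction to missing data come from [1].
- Support estimation starts with iterative hard thresholding [14].
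- The update is a noisy block power method [15], [16].
- Reweighting residuals follows augmented inverse-probability weighting [17].
- $\hat D$ is a pooled form of the leave-out variance estimator of [18].
- Multiplying statistics from independent samples to gain a square root of the dimension is familiar from mean testing [19].

The lower bounds use the standard Fano and second-moment methods.

## V. Extensions: Matching Lower Bounds

These bounds hold without outliers, with $\mu=4$ and $f\le2$. In items 1 and 2 the noise is $\mathcal N(0,\sigma^2I)$. The procedure knows $P_0$, $\sigma$ and the possible change time $t_1$, and it sees $m$ frames from $t_1$ on.

**Theorem 5.1.** Let $n\ge4r$ exceed an absolute constant. There is $c>0$, depending only on $C_0$, for which the following hold.

1. *Tracking.* Let $\varepsilon\le1/(2C_0)$. An estimator that achieves $\mathrm{SE}\le\varepsilon$ with probability at least $1/2$ on every instance with $\Delta_1=C_0\varepsilon$ needs
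$$m\ge c\,g(1+g)\,n/\varepsilon^2.$$
2. *Detection.* Let $\Delta\le1/2$ and $p\le1/8$. A test of "no change" against $\Delta_1=\Delta$ whose two error probabilities are at most $p$ on every instance needs
$$m\ge c\Big[r\log(1/p)+g\sqrt{n(r+\log(1/p))}\big/\Delta^2\Big].$$
3. *Floor.* For each $g_0\in(0,3/4]$ there are two subspaces at distance at least $g_0/3$, with coefficient and noise laws of type (B) having $g=g_0$ and $r_v=2$, that give the same law for the data.

The proof is in Appendix B. By item 1, the tracking delay in Corollary 3.5 is optimal whenever its noise term dominates. By item 2 with $p=(nd)^{-10}$, its detection delay is optimal for $g\le1$; this item uses the freedom of $\Lambda_j$ to vary with $j$. By item 3, the condition $\varepsilon\gtrsim g_0$ cannot be removed.

## VI. Proof of Correctness of the Algorithm

### A. Main lemmas

We first analyze the *oracle algorithm*, which uses $T_t$ in place of $\hat T_t$. It never reads an outlier value. Conditional on its past, the current $Q$ is fixed and the future pairs $(a_t,\nu_t)$ keep their joint law. So Sec. II applies to each new batch. Lemmas 6.1 and 6.2 are stated on the events of Sec. II, whose failure probabilities we add up in Sec. VI-C.

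Let $\zeta=\bar\eta+\nu_*/R$, so that $R\zeta\le x_{\min}/C_0$. Write $\Psi=I-QQ'$. For incoherent $P$, with $\delta=\mathrm{SE}(Q,P)$ and $\eta=\eta(Q,P)$, we have
$$\kappa\delta\le\eta\le\delta,\qquad\|Q\|_\star\le\kappa+\eta,\qquad\|\Psi P\|_\star\le2\eta,\qquad\|(I-PP')X\|_\star\le2\|X\|_\star. \tag{5}$$
These follow from $\|P\|_\star=\kappa$ and $\|XY\|_\star\le\|X\|_\star\|Y\|$. For the third, put $H=Q'P$ and use $\Psi P=P(I-H'H)-(I-PP')QH$ with $\|I-H'H\|=\delta^2$.

**Lemma 6.1 (Update phase).** There is a constant $C_1\ge1$, independent of $C_0$, with the following property. Suppose an oracle update phase lies within segment $j$ and starts with
$$\vartheta(Q)\le3/C_0,\qquad\mathrm{SE}(Q,P_j)\le\varepsilon+\Delta_j,\qquad\eta(Q,P_j)\le4C_1\zeta. \tag{6}$$
Then after every round, (4) holds, $\vartheta(Q)\le C_0^{-1/2}$, and $\eta(Q,P_j)\le1.4C_1\zeta$. At the end of the phase,
$$\|\Psi P_j\Lambda_j\|\le\varepsilon\lambda^-,\qquad\|\hat D-\Sigma\|\le\varepsilon\lambda^-. \tag{7}$$

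**Lemma 6.2 (Change detection).** Suppose the frozen $Q,\hat D$ satisfy (7) for segment $j-1$. A pair of windows inside segment $j-1$ raises no alarm. A pair inside segment $j$ with $w\ge C_0^2\beta/\Delta_j^2$ raises an alarm.

**Lemma 6.3 (Support recovery).** Let $t$ lie in segment $j$. Suppose $\vartheta(Q)\le1/4$, $\eta(Q,P_j)\le4C_1\zeta$, $\|\nu_t\|\le CR_\nu$ and $\|\nu_t\|_\infty\le C\nu_*$. Then $\hat T_t=T_t$.

### B. Proofs of the lemmas

*Proof of Lemma 6.1.* Let $\delta_k,\eta_k,\vartheta_k$ be the values after round $k$. For $k\ge1$ we have $\varepsilon_k\le1$. Hence $m_k\ge C_0^2hN$ and $\xi(m_k)+g_0\le2\varepsilon_k/C_0$.

Corollary 2.5 and (6) give $\delta_1\le C/C_0\le\frac12C_0^{-1/2}$. If $\delta_{k-1}\le\frac12C_0^{-1/2}$, then (2) gives $\vartheta_{k-1}\le C_0^{-1/2}$. The corollary then gives $\delta_k\le0.1\delta_{k-1}+C/C_0\le\frac12C_0^{-1/2}$. So it applies in every round, and
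$$\delta_k\le0.1\delta_{k-1}+C(\xi(m_k)+g_0),\qquad\eta_k\le0.1\eta_{k-1}+C(\xi_1(m_k)+g_0). \tag{8}$$
Since $m_{k+1}\le4m_k$, we have $\xi(m_{k-i})\le2^i\xi(m_k)$. Unrolling (8) gives the first inequality of (4). The second follows from $\varepsilon+\Delta_j\le2^k\varepsilon_k$.

By the corollary, the right side of the first recursion also bounds $\|\Psi P_j\Lambda_j\|/\lambda^-$ after round $k$. This gives the first part of (7). The second part follows from Theorem 2.4(1), since $\eta_{K-1}\le\delta_{K-1}\le2\varepsilon$.

It remains to bound $\eta_k$. We claim that $\xi_1(m_k)\le\sqrt6\,\nu_*/R$, which is trivial if $\sigma=0$. Otherwise let $\chi=N_1\sigma^2/\nu_*^2$. This equals $L$ in case (B) and $1$ in case (S). In both cases $\chi\le L$, $\chi\mu r\le N$ and $\chi R_\nu^2\le\sigma^2N$. Therefore
$$\frac{hN_1R^2}{\nu_*^2}=\frac{\chi(f+g)R^2}{\lambda^-}\le2\chi(f+g)\Big(\mu rf+\frac{R_\nu^2}{\lambda^-}\Big)\le2\alpha+4hN\le6m_k,$$
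as claimed. So $\eta_k\le0.1\eta_{k-1}+C_1\zeta$ for a suitable $C_1$. Induction gives $\eta_k\le1.4C_1\zeta$. ∎

*Proof of Lemma 6.2.* Let $P,\Lambda$ belong to the segment containing the pair. Put
$$\delta=\mathrm{SE}(Q,P),\qquad Y=\Psi P\Lambda P'Q/\lambda^-,\qquad\bar\xi=\sqrt{\beta/w}.$$
Then $\xi_1(w)\le\bar\xi$ and $\xi(w)\xi_1(w)=\bar\xi^2$. Also $w\ge\beta\ge hN_1$, and $\vartheta(Q)\le3/C_0$ by (2) and (7). Theorem 2.4 gives, for $i=1,2$,
$$Y_i=Y+E_i+\tilde Z_i,\qquad\|E_i\|\le C(\delta/C_0+\varepsilon),\qquad\tilde Z_i=\Psi Z_i/\lambda^-,\qquad\|\tilde Z_i\|\le C\xi(w).$$
The windows are independent. We may therefore apply Theorem 2.4(3) to one of them, with $X$ computed from the other:
$$\|(Y+E_1)'\tilde Z_2\|\le C\bar\xi\|Y+E_1\|,\qquad\|\tilde Z_1'(Y+E_2)\|\le C\bar\xi\|Y+E_2\|,\qquad\|\tilde Z_1'\tilde Z_2\|\le C\bar\xi^2.$$
Expanding the product yields
$$\|Y_1'Y_2-Y'Y\|\le2\|Y\|u+u^2,\qquad u=C(\delta/C_0+\varepsilon+\bar\xi).$$

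In segment $j-1$, (7) gives $\delta\le\varepsilon$ and $\|Y\|\le\varepsilon$. So $\|Y_1'Y_2\|\le C(\varepsilon+\bar\xi)^2$, which is below the threshold in (3).

In segment $j$, we have $|\delta-\Delta_j|\le\varepsilon$. Hence $\sigma_{\min}(P'Q)=\sqrt{1-\delta^2}\ge1/2$ and $\|Y\|\ge\delta/2\ge0.45\Delta_j$. Both $\varepsilon$ and $\bar\xi$ are at most $\Delta_j/C_0$, so $u\le\|Y\|/4$. Thus $\|Y_1'Y_2\|\ge\frac7{16}\|Y\|^2\ge\Delta_j^2/12$. The threshold is at most $4\Delta_j^2/C_0$, which is smaller. ∎

*Proof of Lemma 6.3.* Drop the subscripts $t,j$, and let $z=\ell+\nu$. For any $v$, let $T$ be the union of the supports of $x$ and $\mathcal H_s(v)$. On $T$, the vector $\mathcal H_s(v)$ is at least as close to $v$ as $x$ is. Hence
$$\|\mathcal H_s(v)-x\|\le2\|I_T'(v-x)\|.$$
Since $v^i-x=\Psi z+QQ'(x^i-x)$ and $x^i-x$ is $2s$-sparse,
$$\|x^0-x\|\le2\|z\|,\qquad\|x^{i+1}-x\|\le2\|\Psi z\|+2\vartheta^2\|x^i-x\|.$$
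At the last index $i$, this gives $\|x^i-x\|\le C(\varepsilon R+\delta R+R_\nu)$. Now write
$$v^i-x=\Psi Pa+\nu+QQ'(x^i-x-\nu).$$
By (5) and $\kappa R_\nu\le\nu_*$,
$$\|v^i-x\|_\infty\le2\eta R+C\nu_*+C(\kappa+\eta)(\varepsilon R+\delta R+R_\nu)\le C(\eta R+\kappa\varepsilon R+\nu_*).$$
The right side is at most $CR\zeta<x_{\min}/2$. So thresholding returns $T_t$. ∎

### C. Proof of Theorem 3.4

We argue by induction over segments for the oracle algorithm. The initial estimate satisfies (6), by Assumption 3.2 and (2).

Suppose that update phase $j-1$ is complete by time $t_j$, with the conclusions of Lemma 6.1. Its output has $\vartheta(Q)\le3/C_0$ and $\mathrm{SE}(Q,P_j)\le\varepsilon+\Delta_j$. Splitting $Q$ along $P_{j-1}$ and its complement, (5) gives
$$\eta(Q,P_j)\le\eta(P_{j-1},P_j)+2\eta(Q,P_{j-1})\le\zeta+2.8C_1\zeta\le4C_1\zeta.$$
So (6) holds for segment $j$.

By Lemma 6.2, no pair consisting of frames before $t_j$ raises an alarm. Let $w$ be the least window length with $w\ge C_0^2\beta/\Delta_j^2$. It exists because $\Delta_j\ge C_0\varepsilon$, and it satisfies $w\le\alpha+2C_0^2\beta/\Delta_j^2$. Some pair of this length lies in $[t_j,t_j+4w)$. That pair raises an alarm unless one has already been raised. Hence $t_j<\hat t_j\le t_j+\tau_j$.

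The spacing assumption places the next update phase within segment $j$, so Lemma 6.1 completes the induction. In the last segment, the first part of Lemma 6.2 excludes further alarms. This proves items 2 and 3 for the oracle algorithm.

The noise bounds required by Lemma 6.3 always hold in case (B). In case (S) they follow from the sub-Gaussian tail bound, with a union bound over coordinates or over a net of the sphere. Since $W_t$ is fixed given the past, the same argument in $\mathbb R^r$ gives $\|W_t\nu_t\|\le C\sigma\sqrt{r+L}$. Each bound fails with probability at most $(nd)^{-15}$. Altogether we use at most $Cd^2$ events with this conditional failure probability. The total is at most $(nd)^{-10}$, since $n\ge C_0^2$.

Outside the failure event, every oracle estimate satisfies the hypotheses of Lemma 6.3. By induction on $t$, Algorithm 1 finds every support and so coincides with the oracle algorithm. This proves items 1–3.

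For item 4, let $E=\Psi P_j$. Since $W_tQ=I$,
$$\hat\ell_t-\ell_t=(QW_tE-E)a_t+QW_t\nu_t.$$
Since $Q'E=0$, we have $W_tE=-G_t^{-1}Q'\bar O_tE$. Its norm is at most $\vartheta\|E\|/(1-\vartheta^2)\le0.27\|E\|$. The ranges of $Q$ and $E$ are orthogonal, so $\|QW_tE-E\|\le1.1\|E\|$. Also $\|W_t\|\le(1-\vartheta^2)^{-1/2}\le1.1$. The complexity bounds are derived in Appendix C. ∎

## VII. Conclusions and Future Directions

The accuracy of robust ST is limited by correlation between the noise entries. The noise level itself affects only the delay and the size of the outliers that can be recognized. When noise dominates the delay, sparse outliers cost only a constant factor.

Like [1], we assume an initial estimate, piecewise constant subspaces, and a lower bound on outlier magnitudes. We do not claim optimality for the dependence on $f$ and $\mu$, for the noise-free term $K\alpha$, or for the detection delay when $g\gg1$. Spatially correlated noise with a known correlation pattern is a natural next case, since the nonzero entries of $\Sigma$ might be estimated from residuals as the diagonal is here.

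## Appendix A. Proofs for Sec. II

### A. Concentration bounds

Let $\Xi_t=z_tz_t'-\ell_t\ell_t'-\Sigma$.

**Lemma A.1.** Let $m\ge\max(\alpha,hN_1)$. Let $X_t,Y_t$ be deterministic matrices of norm at most one, with $k\le n$ and $l\le n$ rows respectively. Each bound below holds with probability at least $1-(nd)^{-20}$.

1. $\|\operatorname{avg}X_t(a_ta_t'-\Lambda)Y_t'\|\le C\lambda^-/C_0$.
2. If $l\le r$, then $\|\operatorname{avg}X_t\Xi_tY_t'\|\le C\lambda^-\xi(m)$. If also $k\le r$, then $\xi$ may be replaced by $\xi_1$.

*Proof.* Matrix Bernstein [20, Thm. 1.6] concerns independent centered $k\times l$ matrices $Z_t$ with $\|Z_t\|\le B$. If $\|\sum\mathbb EZ_tZ_t'\|$ and $\|\sum\mathbb EZ_t'Z_t\|$ are at most $v$, it gives
$$\Pr\Big(\Big\|\sum Z_t\Big\|\ge x\Big)\le(k+l)\exp\Big(-\frac{x^2/2}{v+Bx/3}\Big).$$
Consider independent pairs of vectors with $\|u_t\|\le B_1$, $\|v_t\|\le B_2$, $\|\mathbb Eu_tu_t'\|\le s_1^2$ and $\|\mathbb Ev_tv_t'\|\le s_2^2$. Except with probability $(nd)^{-22}$, the inequality gives
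$$\|\operatorname{avg}(u_tv_t'-\mathbb Eu_tv_t')\|\le C\big[(B_1s_2+B_2s_1)\sqrt{L/m}+B_1B_2L/m\big]. \tag{9}$$
Taking $B_1=B_2=\sqrt{\mu r\lambda^+}$ and $s_1=s_2=\sqrt{\lambda^+}$ proves item 1.

For item 2, put $\sigma_z^2=\lambda^++\sigma^2$, so that $\sigma\sigma_z=\lambda^-\sqrt h$.

*Case (B).* Write $\Xi_t=(\nu_tz_t'-\Sigma)+\ell_t\nu_t'$. Apply (9) to each term, with bounds $(R_\nu,\sigma)$ for one factor and $(R,\sigma_z)$ for the other. We have
$$R_\nu^2L\le\sigma^2N,\qquad R^2L\le2\sigma_z^2N,\qquad R^2L/m\le4\lambda^+,$$
where the last uses $m\ge\max(\alpha,hN)$. So (9) is at most $C\sigma\sigma_z\sqrt{N/m}$. Here $N=N_1$.

*Case (S).* Put $q=k+r+L$. The unit sphere of $\mathbb R^k$ has a $1/4$-net with at most $9^k$ points, and a matrix norm is at most twice the maximum of the bilinear form over two such nets [21, Sec. 4.4]. All the bounds below can be taken to fail with probability at most $(nd)^{-22}$.

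By item 1, we may condition on coefficients for which $\operatorname{avg}X_t\ell_t\ell_t'X_t'$ and $\operatorname{avg}Y_t\ell_t\ell_t'Y_t'$ have norm at most $2\lambda^+$. For unit $u,v$, the variable $\operatorname{avg}(u'X_t\nu_t)(v'Y_t\ell_t)$ is then sub-Gaussian with variance proxy $2\sigma^2\lambda^+/m$. A union bound over nets bounds this cross term by $C\sigma\sqrt{\lambda^+q/m}$. The other cross term is treated in the same way.

The products $(u'X_t\nu_t)(v'Y_t\nu_t)$ have sub-exponential norm at most $C\sigma^2$. If $q\le m$, scalar Bernstein [21, Thm. 2.8.1] and the nets give
$$\|\operatorname{avg}X_t(\nu_t\nu_t'-\Sigma)Y_t'\|\le C\sigma^2\sqrt{q/m}.$$
If $q>m$, consider the two matrices whose columns are $X_t\nu_t$ and $Y_t\nu_t$. Their bilinear forms in unit vectors have variance proxy $\sigma^2$. By nets, their norms are at most $C\sigma\sqrt{k+m+L}\le C\sigma\sqrt q$ and $C\sigma\sqrt{r+m+L}\le C\sigma\sqrt m$. The mean has norm at most $\sigma^2$, so the displayed bound holds again.

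Finally, $q\le2N$, and $q\le2N_1$ when $k\le r$. ∎

### B. Proof of Theorem 2.4

We have $G_t\succeq(1-\vartheta^2)I$, so $\|W_t\|\le1.1$. The matrix $\Pi_t$ is an orthogonal projector, and $I\preceq\Gamma\preceq(1-b)^{-1}I$. Hence $\|A_t\|\le C$. Put
$$H=Q'P,\qquad E=(I-QQ')P,\qquad M_t=W_tE=-G_t^{-1}Q'\bar O_tE,\qquad B_t=\Gamma O_t-I.$$
Using $P=QH+E$ and $W_tQ=I$, we get
$$W_tP=H+M_t,\qquad\Pi_tP=O_t(E-QM_t),\qquad A_tP=P+B_t(E-QM_t). \tag{10}$$
By (5),
$$\|M_t\|\le2\vartheta\delta,\qquad\|QM_t\|_\star\le4\vartheta\eta,\qquad\|E-QM_t\|\le2\delta,\qquad\|E-QM_t\|_\star\le3\eta. \tag{11}$$

*Item 1.* For $i\notin T_t$ we have $(\Pi_t)_{ii}\ge1-\vartheta^2/(1-\vartheta^2)\ge1/2$. So the denominator in (1) is at least $(1-b_0)/2$. The numerator is $\operatorname{avg}I_i'\Pi_tz_tz_t'I_i$. Substitute
$$z_tz_t'=\operatorname{diag}\Sigma+(\Sigma-\operatorname{diag}\Sigma)+\Xi_t+\ell_t\ell_t'.$$
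The first term contributes exactly $\Sigma_{ii}$ times the denominator. The second contributes at most $g_0\lambda^-$ in magnitude, and the third at most $C\lambda^-\xi_1(m)$ by Lemma A.1(2).

For the fourth, $\|I_i'\Pi_tP\|\le3\eta$ and $\|I_i'P\|\le\kappa$. Adding its mean to the deviation bound of Lemma A.1(1) gives at most $C\eta\kappa\lambda^+$. This is at most $C\eta\lambda^-/C_0$ by Assumption 2.3(3). Taking the maximum over $i$ and adding the off-diagonal part of $\Sigma$ proves item 1.

*Items 2 and 3.* The bound on $\hat\Lambda$ is Lemma A.1(1). By (10), the decomposition holds with
$$Z=\operatorname{avg}A_t\Xi_tW_t',\qquad V(D)=\operatorname{avg}A_t(\Sigma-D)W_t',$$
$$U=\operatorname{avg}\big[B_t(E-QM_t)a_ta_t'(H+M_t)'+Pa_ta_t'M_t'\big].$$
The bound on $V(D)$ is immediate. Apply Lemma A.1(2) with left factors $A_t$, $I_i'A_t$ and $X'A_t$. Together with $\kappa\xi\le\xi_1$, this gives all the bounds on $Z$.

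For $U$, the weights were chosen so that
$$\operatorname{avg}B_t=0,\qquad\operatorname{avg}B_t^2=\Gamma-I\preceq CbI.$$
The first identity cancels the leading term $\operatorname{avg}B_tE\Lambda H'$ of the mean. This leaves
$$\mathbb EU=\operatorname{avg}B_t\big[-QM_t\Lambda H'+(E-QM_t)\Lambda M_t'\big]+P\Lambda\operatorname{avg}M_t'.$$
For any matrices $F_t$, Cauchy–Schwarz and the second identity give
$$\|\operatorname{avg}B_tF_t\|\le C\sqrt b\,\max_t\|F_t\|.$$
Since $B_t$ is diagonal, the same holds row by row, and hence in $\|\cdot\|_\star$. Similarly, $\bar O_t^2=\bar O_t$ and $\operatorname{avg}\bar O_t\preceq bI$ give
$$\|\operatorname{avg}M_t'\|=\|E'\operatorname{avg}\bar O_t(\bar O_tQG_t^{-1})\|\le2\sqrt b\,\vartheta\delta.$$
Combining these with (11), $\kappa\delta\le\eta$ and $\sqrt b\,\lambda^+\le\sqrt{\phi_0}\,\lambda^-$, we obtain
$$\|\mathbb EU\|\le C\lambda^-\vartheta\delta,\qquad\|\mathbb EU\|_\star\le C\lambda^-\vartheta\eta.$$

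Lemma A.1(1), applied to the two terms of $U$, gives $\|U-\mathbb EU\|\le C\lambda^-\delta/C_0$. Applied to each row, it gives the bound $C\lambda^-(\eta+\kappa\delta)/C_0$. Therefore $\|U-\mathbb EU\|_\star\le C\lambda^-\eta/C_0$.

We used Lemma A.1 at most $20n$ times, which gives the stated probability. ∎

### C. Proof of Corollary 2.5

Write $S(\hat D)=P\hat\Lambda H'+F$. By Theorem 2.4, with $\eta\le\delta$ and $\xi_1\le\xi$,
$$\|F\|\le C\lambda^-[(\vartheta+C_0^{-1})\delta+\xi(m)+g_0],\qquad\|F\|_\star\le C\lambda^-[(\vartheta+C_0^{-1})\eta+\xi_1(m)+g_0].$$
For large $C_0$ we have $\|F\|\le0.2\lambda^-$ and $\|\hat\Lambda-\Lambda\|\le0.1\lambda^-$. Also $\sigma_{\min}(H)\ge1/2$. So $S(\hat D)=Q_+S_0$ for an $r\times r$ matrix $S_0$ with $\sigma_{\min}(S_0)\ge\lambda^-/4$.

Now $(I-PP')Q_+=(I-PP')FS_0^{-1}$, so (5) gives $\eta(Q_+,P)\le8\|F\|_\star/\lambda^-$. With $\Psi_+=I-Q_+Q_+'$, the identity $\Psi_+S(\hat D)=0$ gives
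$$\Psi_+P\Lambda=-\Psi_+F(H')^{-1}\hat\Lambda^{-1}\Lambda.$$
Since $\|\hat\Lambda^{-1}\Lambda\|\le2$, this has norm at most $4\|F\|$. ∎

## Appendix B. Proof of Theorem 5.1

Let the columns of $P_0$ be normalized indicators of $r$ disjoint blocks of size $\lfloor n/(2r)\rfloor$, all within the first half of the coordinates. Call the first column $p_0$. Let $\mathcal W$ be the set of vectors with entries $\pm1/\sqrt{n_1}$ on the last $n_1=\lfloor n/2\rfloor$ coordinates and zeros elsewhere. Every basis matrix below has squared row norms at most $4r/n$. In items 1 and 2, write $\lambda=\lambda^-$ and, unless stated otherwise, let $a_t$ have independent uniform entries $\pm\sqrt\lambda$.

*Item 1.* Let $\rho=C_0\varepsilon$. Form $P_1$ by replacing $p_0$ with $p_w=\sqrt{1-\rho^2}\,p_0+\rho w$. By the Gilbert–Varshamov bound, $\mathcal W$ has a subset of size $e^{cn}$ with pairwise inner products at most $1/2$. For distinct members, $1/2\le p_w'p_{\tilde w}\le1-\rho^2/2$. The subspaces are therefore at least $\rho/\sqrt2>2\varepsilon$ apart.

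Let $\theta=1/g$. Revealing $a_t$ shows that the Kullback–Leibler divergence per frame is at most $\theta\|p_w-p_{\tilde w}\|^2/2\le2\theta\rho^2$.

For $\theta\le1$ there is a better bound. Discard the component along the other $r-1$ columns, which is independent of the rest and has the same law for all $w$. After scaling by $\sigma$, the remainder has density
$$\varphi_w(y)=e^{-\theta/2}\cosh(\sqrt\theta\,p_w'y)\ge e^{-1/2}$$
relative to the standard Gaussian. Under that Gaussian, $\mathbb E\varphi_w\varphi_{\tilde w}=\cosh(\theta p_w'p_{\tilde w})$. Hence
$$\mathrm{KL}\le\chi^2\le2e^{1/2}\big(\cosh\theta-\cosh(\theta p_w'p_{\tilde w})\big)\le C\theta^2\rho^2.$$
So for all $g$, the divergence per frame is at most $C\rho^2/(g(1+g))$. Fano's inequality gives item 1.

*Item 2, first term.* Let $a_t=0$ with probability $1/2$, and otherwise let it be uniform on the $2r$ signed coordinate vectors of length $\sqrt{2r\lambda}$. Change only the first column, as above, with $\rho=\Delta$. With probability $(1-1/(2r))^m\ge e^{-m/r}$, no frame uses that column. The two hypotheses then produce the same data. So $2p\ge e^{-m/r}$, and $m\ge r\log(1/(2p))\ge r$.

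*Item 2, second term.* Return to sign coefficients. Under the alternative, let
$$\ell_t=(P_0+\rho wv')a_t,\qquad\rho=\Delta/\sqrt{1-\Delta^2},$$
with $w$ uniform in $\mathcal W$ and $v$ uniform in $\{\pm r^{-1/2}\}^r$. This is an instance of the model with $P_1=(P_0+\rho wv')(I+\rho^2vv')^{-1/2}$, $\Delta_1=\Delta$ and $\lambda I\preceq\Lambda_1\preceq2\lambda I$.

Reveal $A=[a_1,\dots,a_m]$ to the test. Since $m\ge r$, the net argument of Lemma A.1 shows that the event $\mathcal G=\{\|AA'\|\le C\lambda m\}$ has probability at least $3/4$. Let $\mathcal L$ be the likelihood ratio of the mixture to the null. With independent copies $\tilde w,\tilde v$, on $\mathcal G$ we have
$$\mathbb E_0[\mathcal L^2\mid A]=\mathbb E\exp\Big(\frac{\rho^2}{\sigma^2}(w'\tilde w)\,v'AA'\tilde v\Big)\le\mathbb E\exp(\gamma X^2),$$
where
$$X=\frac{v'AA'\tilde v}{\|AA'\|},\qquad\gamma=\frac{C\rho^4m^2}{g^2n}.$$
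The inequality holds because $w'\tilde w$ is an average of $n_1$ independent signs. We have $|X|\le1$, and $X$ is sub-Gaussian with variance proxy $1/r$. So the bound is at most $e^\gamma$, and it is at most $\sqrt2$ if $\gamma\le r/4$.

Under the mixture, the test rejects and $\mathcal G$ holds with probability at least $5/8$. Cauchy–Schwarz gives $(5/8)^2\le p\,\mathbb E_0[\mathcal L^2\mathbf 1_{\mathcal G}]$. This second moment is therefore at least $1/(3p)>\sqrt2$. Hence $\gamma>r/4$ and $\gamma\ge\log(1/(3p))$, which gives the second term. The test must meet both bounds, so it meets their average.

*Item 3.* Fix $w\in\mathcal W$. Let $q=\sqrt{g_0/3}\le1/2$ and $\bar q=\sqrt{1-q^2}$, and let $\omega_1,\omega_2$ be independent uniform signs. Define
$$v_\pm=\bar qp_0\pm q^2w,\qquad u_\pm=\mp qp_0+q\bar qw,\qquad a_\pm=\bar q\omega_1\pm q\omega_2,\qquad b_\pm=\mp q\omega_1+\bar q\omega_2.$$
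For either sign, $a_\pm$ and $b_\pm$ are uncorrelated, have unit variance, and are bounded by $\sqrt2$. Direct expansion gives
$$v_\pm a_\pm+u_\pm b_\pm=\omega_1p_0+q\omega_2w.$$
Take $v_\pm a_\pm$ as the first signal component and $u_\pm b_\pm$ as the noise. Give the other columns of $P_0$ independent sign coefficients. The two instances then produce identical data.

We have $3/4\le\|v_\pm\|^2\le1$ and $\|u_\pm\|^2\le2q^2\le\frac34g_0$. So case (B) holds with $\lambda^-=3/4$, $\lambda^+=1$, $g=g_0$ and $r_v=2$. The distance between the subspaces is $2q^2\bar q/\|v_\pm\|^2\ge q^2=g_0/3$. ∎

## Appendix C. Time and Memory Complexity

Each thresholding iteration costs $O(nr)$. We have $G_t=I-Q'\bar O_tQ$, so $G_t^{-1}-I$ has rank at most $\min(s,r)$. A thin SVD of $I_{T_t}'Q$ gives it in factored form in time $O(sr^2)=O(nr)$. The vectors $W_ty_t$ and $\Pi_ty_t$, and the outer products needed for (1), then cost $O(nr)$.

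The correction terms are
$$J_t:=W_tDW_t'=G_t^{-1}(Q'DQ-Q'\bar O_tDQ)G_t^{-1},\qquad\Pi_tDW_t'=O_t(DQG_t^{-1}-QJ_t).$$
With $Q'DQ$ precomputed, $J_t$ costs $O(sr^2)$. Write $O_t=I-\bar O_t$ in the second expression. The $\bar O_t$ part affects at most $s$ rows and costs $O(sr^2)$. The other part needs only the running sums of $G_t^{-1}$ and $J_t$, which are multiplied by $DQ$ and $Q$ once per batch. The sums of $(\Pi_t)_{ii}=(O_t)_{ii}(1-I_i'QG_t^{-1}Q'I_i)$ are handled in the same way. The weights $\Gamma$ are applied at the end of the batch.

The work done once per batch, including orthonormalization and the test (3), is $O(nr^2)$. Every batch has at least $r$ frames. Each running batch therefore needs $O(nr)$ amortized time per frame and $O(nr)$ memory. At most $1+i_{\max}=O(\log(1/\varepsilon))$ batches run at once, which gives the bounds in Theorem 3.4. ∎
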